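\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Hb}{\mathcal H}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Oc}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ein}{e_{\rm in}}
\newcommand{\eout}{e_{\rm out}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp pointwise decay of the gradient for inertial dynamics with Hessian driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi$ be a convex function which attains its minimum on a Hilbert space. For $\alpha\ge3$ and $\beta>0$, it is known that $t\|\nabla\Phi(x(t))\|$ is square integrable along the trajectories of
$$\ddot x(t)+\frac\alpha t\dot x(t)+\beta\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0.$$
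This suggests that the gradient decays like $t^{-3/2}$. We determine the rate that actually holds at every instant. It is $t^{-1}$ without any smoothness, $t^{-5/4}$ with bounded derivatives up to order three, and $t^{-4/3}$ with bounded derivatives up to order four. The three exponents are optimal, and the last one remains optimal for $\mathcal C^\infty$ functions. For $\beta=0$, the optimal exponent is $1$ however smooth $\Phi$ is. The exponents $1$, $5/4$ and $4/3$ are also the exact ones for the last iterate of Nesterov's algorithm. The lower bounds come from a convex potential which drives the energy of a trajectory through a long sequence of frequency doublings.
\end{abstract}

\maketitle

\section*{Introduction}

We consider a convex function $\Phi$ on a real Hilbert space $\Hb$, and the system
$$\boxed{\mbox{(DIN-AVD)}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\beta\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0}$$
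on $[t_0,+\infty[$, with $t_0>0$. It was introduced by Attouch, Peypouquet and Redont \cite{APR}. For $\beta=0$, it is the model of Nesterov's method due to Su, Boyd and Cand\`es \cite{SBC}.

When $\alpha\ge3$ and $\Phi$ has a minimizer, the values converge like $t^{-2}$ with or without the Hessian term. The benefit of $\beta>0$ found in \cite{APR} is the estimate
\begin{equation}\label{int}
\int_{t_0}^\infty t^2\|\nabla\Phi(x(t))\|^2\,dt<+\infty.
\end{equation}
In \cite[Section 1.5.4]{APR}, it is interpreted as indicating a decay of the gradient faster than $t^{-3/2}$. But \eqref{int} allows short bursts. We ask how high they can be: \emph{at what rate does $\nabla\Phi(x(t))$ itself vanish, and does the rate depend on the smoothness of $\Phi$?}

Later work has followed two directions. Kim and Fessler \cite{KF}, Shi, Du, Jordan and Su \cite{SDJS}, and Attouch, Chbani, Fadili and Riahi \cite{ACFR} obtained discrete counterparts of \eqref{int}. These give the rate $k^{-3/2}$ for the \emph{smallest} of the first $k$ gradients. Faster rates are available under growth conditions on $\Phi$, see \cite{ADHLR,WP}. Without a growth condition, the best pointwise rate we know of is $t^{-1}$. It follows from the convergence of the values when $\nabla\Phi$ is Lipschitz continuous, as noted in \cite[Section 4.1]{SDJS}. Methods designed for a prescribed number of iterations can do better \cite{KF2}. The limits of methods which ignore that number are studied in \cite{VG} for Lipschitz gradients.

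For $2\le p\le\infty$, let $\Fc^p$ be the class of convex $\mathcal C^p$ functions which have a minimizer and whose derivatives of orders $2,\dots,p$ are bounded. Set
$$\gamma_2=1,\qquad\gamma_3=\frac54,\qquad\gamma_p=\frac43\quad\mbox{for }4\le p\le\infty.$$
For $\alpha\ge3$, we prove the following (Theorems \ref{T:ns}, \ref{T:up}, \ref{T:low}, \ref{T:alg} and \ref{T:alglow}):
\begin{itemize}
\item If $\beta>0$ and $\Phi\in\Fc^p$, then $\|\nabla\Phi(x(t))\|=\Oc(t^{-\gamma_p})$. The rate $t^{-1}$ also holds for nonsmooth potentials.
\item If $\dim\Hb=\infty$, the exponent $\gamma_p$ is optimal for every $p$. Thus the gain stops at $p=4$, and the rate $t^{-3/2}$ fails in $\Fc^\infty$. That rate does hold under a self-concordance condition.
\item If $\beta=0$, the optimal exponent is $1$ even in $\Fc^\infty$.
\item The same exponents $\gamma_p$ are valid, and optimal, for the last iterate of Nesterov's algorithm.
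\end{itemize}

Here is the heuristic behind these numbers. The velocity is at most of order $1/t$, so an oscillation of frequency $\omega$ produces a gradient of order at most $\omega/t$. Hessian damping destroys it in time $\omega^{-2}$. A cubic term of size $c$ in $\Phi$ can double its frequency in time $t\omega^2/c$. In $\Fc^3$ we have $c\lesssim1$, and doubling stops at $\omega=t^{-1/4}$. In $\Fc^4$, convexity forces $c\lesssim\omega$, and it stops at $\omega=t^{-1/3}$.

Most of the work lies in realizing this scenario with a convex potential whose derivatives of all orders are bounded. We borrow two classical mechanisms: second harmonic generation \cite{ABDP}, and adiabatic passage along a ``dark state'' \cite{Kato,BTS}. Assembling a cascade from elementary transfers is an idea familiar from \cite{CKSTT,Tao}.

\section{Pointwise estimates for the gradient}

In this section $\alpha\ge3$ and $\beta>0$.

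\subsection{Nonsmooth potential}

Let $\phi$ be proper, lower semicontinuous and convex, with a minimizer. We use the following facts from \cite[Section 4]{APR}. A trajectory of the generalized system, starting in the domain of $\phi$, is a locally absolutely continuous pair $(x,v)$ such that, almost everywhere,
\begin{equation}\label{fo}
\dot x=v-\beta g,\qquad\dot v=-\frac\alpha t\dot x-g,\qquad g\in\partial\phi(x).
\end{equation}
For a $\mathcal C^2$ potential, this is (DIN-AVD). Moreover,
\begin{equation}\label{known}
\int_{t_0}^\infty t^2\|g\|^2dt<+\infty,\qquad\|v(t)\|=\Oc(t^{-1}),\qquad\|v(t)\|=o(t^{-1})\ \mbox{ if }\alpha>3.
\end{equation}
We first estimate the two terms of $v=\dot x+\beta g$ separately.

\begin{theorem}\label{T:ns}
Outside a null set of times, $\|\dot x(t)\|+\|g(t)\|=\Oc(t^{-1})$. If $\alpha>3$, then $\Oc$ can be replaced by $o$.
\end{theorem}

\begin{proof}
For $s<t$ and $h>0$, the monotonicity of $\partial\phi$ gives
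$$\|x(t+h)-x(t)\|\le\|x(s+h)-x(s)\|+\int_s^t\|v(r+h)-v(r)\|\,dr.$$
Hence $\|\dot x(t)\|\le\|\dot x(s)\|+\int_s^t\|\dot v\|$ whenever $x$ is differentiable at $s$ and $t$. Averaging over $s\in[t-1,t]$ and using \eqref{fo}, we get
$$\|\dot x(t)\|\le C\int_{t-1}^t(\|v\|+\|g\|)\,dr.$$
Now apply \eqref{known}, the Cauchy--Schwarz inequality, and $\beta g=v-\dot x$.
\end{proof}

\subsection{Smooth potential: Lyapunov analysis with a second energy}

For $\theta\in[0,1]$, consider the condition
$$|D^3\Phi(x)[h,h,h]|\le M\ip{\nabla^2\Phi(x)h}{h}^\theta\|h\|^{3-2\theta}\qquad\mbox{for all }x,h\in\Hb.\leqno({\rm H}_\theta)$$
Every $\Phi\in\Fc^3$ satisfies $({\rm H}_0)$. Every $\Phi\in\Fc^4$ satisfies $({\rm H}_{1/2})$, by Glaeser's inequality $f'(0)^2\le2f(0)\sup|f''|$ applied to the nonnegative function $f(r)=\ip{\nabla^2\Phi(x+rh)h}{h}$; see \cite{Gl,Nes}. Condition $({\rm H}_1)$ is the self-concordance property of the logistic loss \cite{Bach}.

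Write $g=\nabla\Phi(x)$ and $H=\nabla^2\Phi(x)$ along a trajectory, and set
$$W=\frac12\|g\|^2+\frac12\ip{H\dot x}{\dot x}.$$
Since $\dot g=H\dot x$, substituting $\ddot x$ from (DIN-AVD) yields
\begin{equation}\label{dW}
\dot W=-\frac\alpha t\ip{H\dot x}{\dot x}-\beta\|H\dot x\|^2+\frac12D^3\Phi(x)[\dot x,\dot x,\dot x].
\end{equation}

\begin{theorem}\label{T:up}
If $\Phi\in\Fc^3$ satisfies $({\rm H}_\theta)$, then
$$\|\nabla\Phi(x(t))\|+\|\ddot x(t)\|=\Oc\big(t^{-1-\frac1{4-2\theta}}\big).$$
If $\alpha>3$, then $\Oc$ can be replaced by $o$. In particular, the exponent is $5/4$ in $\Fc^3$, $4/3$ in $\Fc^4$, and $3/2$ under $({\rm H}_1)$.
\end{theorem}

\begin{proof}
As is customary for damped waves, we perturb the energy by a small cross term. Let $\sigma=1/(2-\theta)$, $\varepsilon(t)=4t^{-\sigma}$, and $\mathcal L=W+\varepsilon\ip gv$. Set $V=\|\dot x\|+\|v\|$, which is $\Oc(t^{-1})$ by Theorem \ref{T:ns}. We have
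$$\frac d{dt}\ip gv=\ip{H\dot x}v-\|g\|^2-\frac\alpha t\ip g{\dot x}.$$
Moreover $\ip{H\dot x}{\dot x}\le\|H\dot x\|V$, and $|\dot\varepsilon|\le\varepsilon/t\le\varepsilon^2$ for $t\ge1$. Hence \eqref{dW} gives
$$\dot{\mathcal L}+\varepsilon\mathcal L\le-\beta\|H\dot x\|^2+\frac M2\|H\dot x\|^\theta V^{3-\theta}+\frac32\varepsilon\|H\dot x\|V-\frac\varepsilon2\|g\|^2+C\varepsilon^2V\|g\|.$$
By Young's inequality, the right-hand side is at most
$$C(V^{2+2\sigma}+\varepsilon^2V^2)\le Bt^{-2-2\sigma}$$
for some constant $B$. The function $y=Bt^{-2-\sigma}$ satisfies $\dot y+\varepsilon y\ge Bt^{-2-2\sigma}$, and $\exp(-\int_1^t\varepsilon)\le t^{-4}$. Therefore $\mathcal L\le Bt^{-2-\sigma}+\Oc(t^{-4})$. If $\alpha>3$, we can make $B$ arbitrarily small by starting from a late time. We conclude with $W\le2\mathcal L+2\varepsilon^2V^2$ and $\|\ddot x\|\le\alpha V/t+C\sqrt W$.
\end{proof}

For comparison, \cite[Proposition 1.11]{APR} gives $\|\ddot x(t)\|=\Oc(1/\sqrt{\ln t})$.

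\section{A convex potential that multiplies frequencies}

We work in $\R\times(\R^4)^{J+1}$, with points $X=(u,\eta)$ and $\eta=(\eta_0,\dots,\eta_J)$. The coordinate $u$ will move at nearly unit speed and serve as a clock. The \emph{level} $\eta_j$ is an oscillator of frequency about $n_j=2^jn_0$, with an input and an output direction. A cubic term carries energy from the output of level $j$ to the input of level $j+1$. When the clock passes a value $u_j$, the content of level $j$ is moved from input to output.

This last operation has to be fast. A steep cutoff in $u$ would create large derivatives. We use instead a matrix which is affine in $u$, but whose kernel turns quickly near $u_j$.

\subsection{Parameters}

Fix a smooth convex function $h$ with $h=0$ on $]-\infty,0]$ and $h'=1$ on $[1,+\infty[$, and set $\zeta=1-h'$. Fix $\chi\in\mathcal C_c^\infty(]2,5[)$ equal to $1$ on $[5/2,9/2]$.

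The absolute constant $K\ge4$ will be chosen in the proof of Proposition \ref{P:main}, and $J$ is large in terms of $K$. Until the end of that proof, constants in $\Oc(\cdot)$ depend on neither $J$ nor $K$. For $\kappa\in\{0,1/2\}$ and $0\le j\le J$, set
$$\mu=J^{-K},\qquad A=\mu^9,\qquad n_j=2^j\mu^{-8},\qquad N=n_J,$$
$$\delta_j=\frac{2^{-\kappa j}}J,\qquad\ell_j=\mu^2\delta_j,\qquad k_j=\frac{2\ln J}{\delta_j},\qquad\rho_j=\frac A{4k_j}.$$
Let $u_0=3$ and $u_{j+1}=u_j+\delta_j$, so that $u_J\le4$. Put $R_j(u)=((u-u_j)^2+\ell_j^2)^{1/2}$. Since $n_j\delta_j^2\ge\mu^{-7}$ and $\ln(1/\ell_j)\le J$, we have
\begin{equation}\label{par}
n_j\ell_j^2\ge\mu^{-3},\qquad k_j\le\mu^6n_j,\qquad\int_\R\frac{\ell_j}{R_j^2}\,du=\pi,\qquad\int_{-1}^5\frac{k_j\ell_j}{R_j}\,du\le\mu.
\end{equation}

Let $\ein,\eout,e_1,e_2$ be an orthonormal basis of $\R^4$, and $e_\pm=(\eout\pm\ein)/\sqrt2$. Define
$$m_j=\ell_je_--(u-u_j)e_1,\qquad d_j=\frac{(u-u_j)e_-+\ell_je_1}{R_j},$$
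$$q_j=\frac{e_++d_j}{\sqrt2},\qquad q_j^*=\frac{e_+-d_j}{\sqrt2}.$$
Then $\|m_j\|=R_j$ and $\partial_ud_j=\ell_jR_j^{-3}m_j$. The unit vectors $q_j$ and $q_j^*$ are orthogonal to $m_j$ and to $e_2$. Furthermore,
\begin{equation}\label{ports}
\begin{array}{ll}
\|q_j-\ein\|=\|q_j^*-\eout\|\le\ell_j/R_j&\mbox{for }u\le u_j,\\[2pt]
\|q_j-\eout\|\le\ell_j/R_j&\mbox{for }u\ge u_j.
\end{array}
\end{equation}

\subsection{Definition and convexity}

We use the functions $b$, $F$ and $P_\Lambda$ constructed in the Appendix. Let $Y_j=n_j\eta_j/N$. Take either $\Lambda_j=1$ for all $j$, or $\Lambda_j=1/\rho_j$ for all $j$. Set
\begin{align*}
S(u,Y)&=\mu^2\chi(u)\,\zeta(\|Y\|^2-1)\sum_{j=0}^J\ip{Y_j}{e_2}\ip{Y_j}{m_j(u)},\\
G_j(\eta)&=n_j^2\rho_j^2\,P_{\Lambda_j}\Big(\frac{\ip{\eta_j}\eout}{\rho_j},\frac{\ip{\eta_{j+1}}\ein}{\rho_j}\Big),\qquad G=\sum_{j=0}^{J-1}G_j,\\
U(u,\eta)&=N^2F(u,Y)+N^2S(u,Y)+G(\eta).
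\end{align*}
For $u\le5$ and $\|Y\|\le1$, this reduces to
\begin{equation}\label{Uloc}
U=\sum_jn_j^2\Big(\frac{b(u)}2\|\eta_j\|^2+\mu^2\chi(u)\ip{\eta_j}{e_2}\ip{\eta_j}{m_j(u)}\Big)+G(\eta),
\end{equation}
where $1\le b=1+\Oc(\mu)$, $b'=\Oc(\mu)$, and $b=1$ for $u\le1$. Finally, with $\xi=\ip{\eta_0}\ein$ and a parameter $0<f<\mu$, define
$$\Psi(u,\eta)=U(u,\eta)+\mu^{10}h\big(\mu^{-9}(u+\xi)\big)-\mu\xi-fu.$$
On the half-line
$$\Gamma=\{u\le-\mu^{17},\ \eta_0=\mu^{17}\ein,\ \eta_1=\dots=\eta_J=0\},$$
the gradient of $\Psi$ is the constant $(-f,0)$. A particle sliding along $\Gamma$ thus carries a displaced oscillator, which is released at the end of $\Gamma$.

\begin{lemma}\label{L:pot}
The function $\Psi$ is smooth and convex, and has a minimizer of norm at most $1$. For $u\le5$, we have $U\ge\frac18\sum_jn_j^2\|\eta_j\|^2$. For $q\ge2$, with $C_q$ independent of $J$,
$$\|D^q\Psi\|\le C_qN^2\rho_J^{2-q}\ \mbox{ if }\Lambda_j=1,\qquad\|D^q\Psi\|\le C_qN^2\rho_J^{-2}\ \mbox{ if }\Lambda_j=1/\rho_j.$$
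\end{lemma}

\begin{proof}
In a direction $(\hat u,\hat Y)$, the second derivative of $S$ is
$$\Oc(\mu^2)\big(\|\hat Y\|^2+\min\{1,\|Y\|^2\}\hat u^2\big),$$
and it vanishes unless $u\in[2,5]$. The $G_j$ involve disjoint pairs of coordinates, so the second derivative of $G$ is at least $-\frac18N^2\|\hat Y\|^2$, by Lemma \ref{L:P}. By Lemma \ref{L:F}, that of $U$ is at least $\frac14N^2\|\hat Y\|^2$. This gives the convexity of $\Psi$. It also gives the lower bound, since $U$ and $\nabla_\eta U$ vanish at $\eta=0$ for $u\le5$.

We obtain a critical point by taking $\eta_0=(\mu-f)n_0^{-2}\ein$, the other levels zero, and $u$ such that $\mu h'(\mu^{-9}(u+\xi))=f$.

The derivatives of order $q$ of $\Psi-G$ are at most $C_q(N^2+\mu^{-9q})$, and $N\ge2^J$. Those of $G_j$ are at most $C_qn_j^2\rho_j^{2-q}\Lambda_j^{4-q}$. The last claim follows.
\end{proof}

\section{Optimality of the exponents}

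\subsection{The cascade}

We denote the time by $r$, and time derivatives by primes. Consider
\begin{equation}\label{sys}
X'=w-\tilde\beta\nabla\Psi(X),\qquad w'=-\tilde\alpha(r)X'-\nabla\Psi(X).
\end{equation}
We write $w_\eta=(w_0,\dots,w_J)$ for the $\eta$-part of $w$, and $\nabla_j$ for the gradient in $\eta_j$.

\begin{proposition}\label{P:main}
Suppose $0\le\tilde\alpha\le\mu$ and $0\le\tilde\beta\le\mu/(N^2\delta_J)$. Let $X(0)$ be the endpoint of $\Gamma$, and $X'(0)=(1,0)$. Then $\|\nabla\Psi(X(r))\|\ge NA/4$ for some $r\in[0,5]$.
\end{proposition}

\begin{proof}
Since $n_j^2\delta_j$ increases with $j$, we have $\tilde\beta n_j^2\le\mu/\delta_j$ for all $j$.

\smallskip
\noindent\emph{Step 1: a priori bounds.} At first, the motion takes place in the $(u,\xi)$-plane, where the forces are $\Oc(\mu)$ as long as $|\xi|\le2\mu^{17}$ and $u\le1$. At time $r_*=2\mu^9$, we therefore have
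$$u+\xi>\mu^9,\qquad n_0\xi=A(1+\Oc(\mu)),\qquad w_0=\Oc(\mu A).$$
While $u+\xi\ge\mu^9$, the function $\Psi$ equals $U+(\mu-f)u$ up to a constant.

Let $\Pi$ be an orthogonal projection in the $\eta$-space. Put $Q=\Pi\nabla_\eta U(u,\eta)$ and $D=\Pi\nabla_\eta U(u,\Pi\eta)-Q$. With $u$ and $\Pi$ frozen, the derivative of
$$E_\Pi=\frac12\|\Pi w_\eta\|^2+U(u,\Pi\eta)$$
along \eqref{sys} is
\begin{equation}\label{en}
\ip{\Pi w_\eta}D-\tilde\beta\ip{Q+D}Q-\tilde\alpha\ip{\Pi w_\eta}{\Pi w_\eta-\tilde\beta Q}\le\|w_\eta\|\|D\|+\tilde\beta\|D\|^2.
\end{equation}
For $\Pi=I$ we have $D=0$, so $E_I'\le u'\partial_uU$. By \eqref{Uloc}, $\partial_uU=\Oc(\mu E_I)$. Also, $E_I(r_*)=\frac12A^2(1+\Oc(\mu))$. A continuity argument shows that, until $u$ reaches $9/2$,
\begin{equation}\label{apr}
E_I\le A^2,\qquad u'=1+\Oc(\mu),
\end{equation}
and $u+\xi$ increases. We stay in this time interval, and let $r_j$ be the time when $u=u_j$.

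By Lemma \ref{L:pot}, $\|w_j\|+n_j\|\eta_j\|=\Oc(A)$. The arguments of $P_{\Lambda_j}$ are thus $\Oc(k_j/n_j)$, and lie in the unit disc. Hence $\nabla G_j=\Oc(k_jA)$, $\nabla^2G_j=\Oc(k_jn_j)$, and $\nabla_jU=\Oc(n_jA)$. From \eqref{sys},
\begin{equation}\label{approx}
\eta_j'=w_j+\Oc(\tilde\beta n_jA),\qquad w_j'=-\nabla_jU+\Oc(\mu A/\delta_j).
\end{equation}

\smallskip
\noindent\emph{Step 2: amplitudes.} Let $\varphi'=\sqrt{b(u)}$ and $\vartheta_j=n_j\varphi$. Extend the scalar product bilinearly to $\mathbb C^4$, and set
$$Z_j=A^{-1}e^{-i\vartheta_j}\big(w_j+in_j\sqrt b\,\eta_j\big),\qquad z_j=\ip{Z_j}{q_j}.$$
Then $\|Z_j\|\le3$. By \eqref{Uloc} and \eqref{approx},
\begin{equation}\label{Z}
Z_j'=-A^{-1}e^{-i\vartheta_j}\Big(\mu^2\chi n_j^2\big(\ip{\eta_j}{m_j}e_2+\ip{\eta_j}{e_2}m_j\big)+\nabla_jG\Big)+\Oc(\mu/\delta_j).
\end{equation}

\smallskip
\noindent\emph{Step 3: the oscillation follows $q_j$.} We claim that $\int\ip{Z_j}{q_j'}\,dr=\Oc(\mu)$ over any time interval. Drop the index $j$, and let $y=\ip Zm=\Oc(R)$. The integrand is $u'\ell R^{-3}y/\sqrt2$. Where $u<5/2$ it is $\Oc(\ell)$, so we may assume $\chi=1$.

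Since $\nabla_jG\perp e_2$, equation \eqref{Z} gives
$$\ip Z{e_2}'=\frac{i\mu^2n}{2\sqrt b}\big(y-\bar ye^{-2i\vartheta}\big)+\Oc(\mu/\delta),\qquad y'=\Oc(1+\mu^2nR^2+kR).$$
By \eqref{par} and $R\ge\ell$, both $y'/n$ and $1/(\mu n\delta)$ are $\Oc(\mu R)$. Consequently, the function
$$\Theta=\frac i{2n}\bar ye^{-2i\vartheta}-\frac{2i}{\mu^2n}\ip Z{e_2}$$
satisfies $\Theta'=u'y+\Oc(\mu R)$ and $\Theta=\Oc(1/(\mu^2n))$. The weight $\ell R^{-3}$ has supremum and total variation $\Oc(\ell^{-2})$. An integration by parts bounds our integral by $\Oc(\mu+1/(\mu^2n\ell^2))=\Oc(\mu)$, as claimed.

Since $q_j$ is orthogonal to $e_2$ and $m_j$, it follows from \eqref{Z} that, for $s<r$,
\begin{equation}\label{z}
z_j(r)-z_j(s)=-\frac1A\int_s^re^{-i\vartheta_j}\ip{\nabla_jG}{q_j}+\Oc\Big(\mu+\mu\frac{r-s}{\delta_j}\Big).
\end{equation}
For $j=0$ and $u\le u_0$, the integrand is $\Oc(k_0A\ell_0/R_0)$ by \eqref{ports}. As $|z_0(r_*)|=1+\Oc(\mu)$, we get
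\begin{equation}\label{start}
|z_0(r_0)|=1+\Oc(\sqrt\mu).
\end{equation}

\smallskip
\noindent\emph{Step 4: little energy runs ahead.} We claim that, for $j<J$,
\begin{equation}\label{ahead}
z_{j+1}(r_j)=\Oc(\sqrt\mu).
\end{equation}
The proof uses no information about the earlier transfers. This is what prevents errors from being amplified along the cascade.

For $u\le u_j$, let $\Pi(u)$ be the projection onto the sum of the line $\R q_j^*(u)$ in level $j$ and of all the levels above $j$. It commutes with the quadratic part of \eqref{Uloc}, so only $G_{j-1}$ (if $j\ge1$) and $G_j$ contribute to $D$. By \eqref{ports}, $\Pi$ retains a fraction $\Oc(\ell_j/R_j)$ of $\nabla G_{j-1}$, and changes $\ip{\eta_j}\eout$ by $\Oc(A\ell_j/(n_jR_j))$. Thus $D=\Oc(k_jA\ell_j/R_j)$.

The operator $\Pi'$ acts on level $j$ only, and has norm $\Oc(\ell_j/R_j^2)$. Adding to \eqref{en} the terms due to the motion of $u$ and $\Pi$, and using $\tilde\beta k_j\le1$, we obtain
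$$E_\Pi'\le CA^2\Big(\mu+\frac{k_j\ell_j}{R_j}+\frac{\ell_j}{R_j^2}\Big).$$
We have $E_\Pi(r_*)=\Oc(\mu A^2)$. Integrate until $u=u_j-\mu\delta_j$. The last term contributes $\Oc(\ell_j/(\mu\delta_j))=\Oc(\mu)$, and so does the second one, by \eqref{par}. At that time, therefore, $E_\Pi=\Oc(\mu A^2)$ and $Z_{j+1}=\Oc(\sqrt\mu)$. By \eqref{z}, $z_{j+1}$ then changes by $\Oc(\mu\ln J)$ until time $r_j$. This proves \eqref{ahead}.

\smallskip
\noindent\emph{Step 5: frequency doubling.} On $[r_j,r_{j+1}]$, apply \eqref{z} to $z_j$ and $z_{j+1}$, and make three simplifications.
\begin{itemize}
\item Discard $G_{j-1}$ and $G_{j+1}$. In $G_j$, replace $\eout$ by $q_j$ and $\ein$ by $q_{j+1}$. By \eqref{ports} and \eqref{par}, the integrated error is $\Oc(\mu)$.
\item Discard the quartic part of $P_{\Lambda_j}$. The error is $\Oc(k_j^2\delta_j/n_j)=\Oc(\mu)$.
\item Replace the factors $b$ by $1$, without changing the phases. The error is $\Oc(\mu\ln J)$.
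\end{itemize}
With $\vartheta=\vartheta_j$, the integrands for $z_j$ and $z_{j+1}$ become
$$-4k_je^{-i\vartheta}\im(z_je^{i\vartheta})\im(z_{j+1}e^{2i\vartheta})\qquad\mbox{and}\qquad-4k_je^{-2i\vartheta}\big(\im(z_je^{i\vartheta})\big)^2.$$
Their means in $\vartheta$ are $-k_j\bar z_jz_{j+1}$ and $k_jz_j^2$. The other terms carry a factor $e^{il\vartheta}$ with $l\ne0$, and $e^{il\vartheta}=(e^{il\vartheta})'/(iln_j)+\Oc(\mu)$. By \eqref{Z}, the total variations of $z_j$ and $z_{j+1}$ on our interval are $\Oc(\ln J)$. After an integration by parts, these terms contribute $\Oc(\mu\ln J)$.

Hence $(z_j,z_{j+1})$ satisfies, up to $\Oc(\sqrt\mu)$, the integral form of
$$a_1'=-k_j\bar a_1a_2,\qquad a_2'=k_ja_1^2,\qquad a_1(r_j)=c:=z_j(r_j),\qquad a_2(r_j)=0.$$
For $c\ne0$, the solution is
$$a_1=\frac c{\cosh(|c|k_j(r-r_j))},\qquad a_2=\frac{c^2}{|c|}\tanh(|c|k_j(r-r_j)).$$
We have $k_j(r_{j+1}-r_j)=(2+\Oc(\mu))\ln J$. By Gronwall's lemma, the two pairs differ by $\Oc(J^{C_0}\sqrt\mu)$, where $C_0$ is an absolute constant. We now fix $K=2C_0+6$. If $|c|\ge3/4$, we obtain
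$$|z_{j+1}(r_{j+1})|\ge|z_j(r_j)|-J^{-2}.$$
Starting from \eqref{start}, induction gives $|z_J(r_J)|\ge3/4$.

\smallskip
\noindent\emph{Step 6: conclusion.} During $[r_J,r_J+2\pi/N]$, the phase $\vartheta_J$ makes a full turn, while $z_J$ changes by $\Oc(\mu)$. At some instant, $N\sqrt b\,\ip{\eta_J}{q_J}\ge A/2$. Then
$$\ip{\nabla_J\Psi}{q_J}=bN^2\ip{\eta_J}{q_J}+\Oc(k_JA)\ge NA/4.\qedhere$$
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{T:low}
Let $\dim\Hb=\infty$ and $\alpha>0$.
\begin{itemize}
\item[(i)] If $\beta>0$ and $2\le p\le\infty$, there exist $\Phi\in\Fc^p$, a trajectory of {\rm(DIN-AVD)} with $\dot x(t_0)=0$, and times $t_J\to+\infty$ such that
$$\|\nabla\Phi(x(t_J))\|\ge t_J^{-\gamma_p-o(1)}.$$
\item[(ii)] If $\beta=0$, the same holds with $\Phi\in\Fc^\infty$ and with the exponent $1$ in place of $\gamma_p$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{One burst.} Choose a time scale $\tau\ge\max\{1,\beta N^2\delta_J/\mu\}$ and a length scale $L\le\mu^3$. Set
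$$V=L/\tau,\qquad T=\mu/V,\qquad\omega=N/\tau,\qquad\Phi_J(x)=V^2\Psi(x/L).$$
Note that $\tau/T\le\mu^2$. On $L\Gamma$, the force is the constant $Vf/\tau$, and the Hessian term vanishes. A particle starting there from rest has speed
$$\frac{Vf}{(\alpha+1)\tau}\big(t-t_0^{\alpha+1}t^{-\alpha}\big).$$
Choose $f$ so that this equals $V$ at time $T$. Then $f=\Oc(\tau/T)$, so $f<\mu$. Choose the starting point so that the particle reaches the end of $L\Gamma$ at time $T$. It travels at most $VT=\mu$, so it starts within $\Oc(\mu)$ of a minimizer.

The substitution $t=T+\tau r$, $x=LX$, $v=Vw$ turns \eqref{fo} into \eqref{sys}, with $\tilde\alpha=\alpha\tau/t\le\mu$ and $\tilde\beta=\beta/\tau$. By Proposition \ref{P:main}, at some time $t_J\in[T,2T]$,
\begin{equation}\label{burst}
\|\nabla\Phi_J(x(t_J))\|\ge\frac{\mu A}4\,\frac\omega T.
\end{equation}
By Lemma \ref{L:pot}, $\|D^q\Phi_J\|$ is at most
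$$C_q\omega^2(L\rho_J)^{2-q}\ \mbox{ if }\Lambda_j=1,\qquad C_q\omega^2\rho_J^{-2}L^{2-q}\ \mbox{ if }\Lambda_j=1/\rho_j.$$

Let $\nu=2^{J/2}$ and $\lambda=e^{\sqrt J}$. Thus $\lambda$ dominates every power of $J$, and $\lambda=\nu^{o(1)}$. Up to powers of $J$, we have $N=\nu^2$ and $\delta_J=\rho_J=\nu^{-2\kappa}$. Since $\Fc^\infty\subset\Fc^p$, four choices suffice:
$$\begin{array}{l|cccc|cc}
&\kappa&\Lambda_j&\tau&L&\omega&T\\\hline
\beta>0,\ p=2&1/2&1&\nu^3\lambda&\nu^{-J}&\nu^{-1+o(1)}&\nu^{J+3+o(1)}\\
\beta>0,\ p=3&1/2&1&\nu^3\lambda&\nu^{-1}&\nu^{-1+o(1)}&\nu^{4+o(1)}\\
\beta>0,\ p=\infty&1/2&1/\rho_j&\nu^3\lambda&\mu^3&\nu^{-1+o(1)}&\nu^{3+o(1)}\\
\beta=0,\ p=\infty&0&1&N\lambda&\mu^3&\lambda^{-1}&\nu^{2+o(1)}
\end{array}$$
In each row, for each fixed $q$ with $2\le q\le p$, the bound on $D^q\Phi_J$ is at most $\lambda^{-2}$ times a power of $J$. Hence
\begin{equation}\label{small}
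\|D^q\Phi_J\|\le C_q'e^{-\sqrt J}.
\end{equation}
The right-hand side of \eqref{burst} is $T^{-\gamma-o(1)}$, with $\gamma=1$, $5/4$, $4/3$ and $1$, respectively.

\smallskip
\noindent\emph{Infinitely many bursts.} Translate each $\Phi_J$, and add a constant, so that $\Phi_J$ and its gradient vanish at the origin. The starting points then have norm $\Oc(J^{-K})$. Place the $\Phi_J$, for $J$ large, on mutually orthogonal subspaces of $\Hb$, and let $\Phi$ be their sum. By \eqref{small}, the series and its derivatives up to order $p$ converge uniformly on bounded sets, and $\Phi\in\Fc^p$. The starting points sum to an element of $\Hb$. The components of the corresponding trajectory evolve independently, so \eqref{burst} proves the theorem.
\end{proof}

\section{The last iterate of Nesterov's algorithm}

Let $\alpha\ge3$, $s>0$ and $a_k=(k-1)/(k+\alpha-1)$. Starting from $y_0=x_0$, consider
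\begin{equation}\label{nag}
x_{k+1}=y_k-s\nabla\Phi(y_k),\qquad y_k=x_k+a_k(x_k-x_{k-1}).
\end{equation}
Evaluating the gradient at $y_k$ amounts to a Hessian damping with $\beta=\sqrt s$, see \cite{SDJS}. In the proofs, we replace $\Phi$ by $s\Phi$ and assume $s=1$.

\subsection{Rate of convergence}

\begin{theorem}\label{T:alg}
Let $\Phi\in\Fc^3$ satisfy $({\rm H}_\theta)$ and $s\|\nabla^2\Phi\|\le1$, and let $x^*$ be a minimizer. Then, for all $k\ge1$,
$$\|\nabla\Phi(x_k)\|\le Ck^{-1-\frac1{4-2\theta}},$$
where $C$ depends only on $\alpha$, $s$, $\theta$, $M$ and $\|x_0-x^*\|$.
\end{theorem}

\begin{proof}
The notation of this proof is independent of Sections 2 and 3. Set
$$p_k=x_k-x_{k-1},\quad g_k=\nabla\Phi(y_k),\quad d_k=y_{k+1}-y_k,\quad\Delta_k=g_{k+1}-g_k.$$
With $t_k=(k+\alpha-2)/(\alpha-1)$, the classical Lyapunov estimate \cite{BT,CD} gives $\|x_{k-1}+t_kp_k-x^*\|\le\|x_0-x^*\|$. By induction and convexity, $\|x_k-x^*\|\le\|x_0-x^*\|$. Thus $p_k$, $g_k$ and $d_k$ are $\Oc(k^{-1})$, which is the rate in $\Fc^2$. From \eqref{nag}, $p_{k+2}=d_k-\Delta_k$, and so
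\begin{equation}\label{rec}
d_k-d_{k-1}=-(g_k+\Delta_{k-1}+e_k),\qquad e_k:=(1-a_{k+1})p_{k+1}=\Oc(k^{-2}).
\end{equation}

\emph{The second energy.} Let $A_k=\ip{\Delta_k}{d_k}$ and $B_k=\|g_k\|^2$. By cocoercivity, $\|\Delta_k\|^2\le A_k$. Define
$$W_k=A_k-\|\Delta_k\|^2+\tfrac12(B_k+B_{k+1})=A_k+\ip{g_{k+1}}{g_k}-\tfrac12\|\Delta_k\|^2.$$
Then $B_k\le2W_k$, $A_k\le4W_k$ and $W_k\le A_k+\frac32B_k$. Take the scalar product of \eqref{rec} with $w_k=\Delta_k+\Delta_{k-1}$ to obtain
\begin{equation}\label{dWk}
W_k-W_{k-1}=-\tfrac12\|w_k\|^2-\ip{w_k}{e_k}+r_k,
\end{equation}
where $r_k=\ip{\Delta_k}{d_{k-1}}-\ip{\Delta_{k-1}}{d_k}$.

To estimate $r_k$, consider a segment $[y,y+d]$ and the function $\psi(t)=\Phi(y+td)$. The error of the trapezoidal rule is
$$\tfrac12\big(\psi'(0)+\psi'(1)\big)-\psi(1)+\psi(0)=\tfrac12\int_0^1t(1-t)\psi'''(t)\,dt.$$
By $({\rm H}_\theta)$ and Jensen's inequality, its modulus is at most
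$$\tfrac M8\ip{\nabla\Phi(y+d)-\nabla\Phi(y)}d^\theta\|d\|^{3-2\theta}.$$
The errors along the oriented triangle $y_{k-1}y_ky_{k+1}$ add up to $-r_k/2$.

Fix a large integer $n$, let $n<k\le4n$, and put $\sigma=1/(2-\theta)$. Since $3-2\theta=\theta\sigma+(1-\theta)(2+2\sigma)$, Young's inequality gives
\begin{equation}\label{rk}
|r_k|\le Cn^{-\sigma}\big(A_k+A_{k-1}+\|w_k\|/n\big)+Cn^{-2-2\sigma}.
\end{equation}

\emph{The cross term.} From \eqref{rec}, we also have
\begin{align*}
\tfrac12(B_k-B_{k-1})&=A_k+A_{k-1}-\tfrac32\|\Delta_{k-1}\|^2-\ip{w_k}{d_k}-\ip{\Delta_{k-1}}{e_k},\\
\ip{g_k}{d_k}-\ip{g_{k-1}}{d_{k-1}}&=A_{k-1}-B_k-\ip{g_k}{\Delta_{k-1}+e_k}.
\end{align*}
Hence $I_k=6A_k-4B_k+\ip{g_k}{d_k}$ satisfies
\begin{equation}\label{dI}
I_k-I_{k-1}\le-\tfrac14(A_k+A_{k-1}+B_k)+8\|w_k\|\|d_k\|+65\|e_k\|^2.
\end{equation}

Let $\varepsilon=cn^{-\sigma}$, where $c$ is a large constant, and $\mathcal L_k=W_k+\varepsilon I_k$. For $n$ large, $|\varepsilon I_k|\le\frac12W_k+C\varepsilon^2n^{-2}$. Combining \eqref{dWk}, \eqref{rk} and \eqref{dI}, we get
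$$\mathcal L_k-\mathcal L_{k-1}\le-\frac\varepsilon8(A_k+B_k)+C\varepsilon^2n^{-2}\le-\frac\varepsilon{18}\mathcal L_k+C'\varepsilon^2n^{-2}.$$
If $c\ge900$, it follows that, for $2n\le k\le4n$,
$$W_k\le3\Big(1+\frac\varepsilon{18}\Big)^{-n}W_n+C\varepsilon n^{-2}\le\frac1{16}W_n+Ccn^{-2-\sigma}.$$
Since $2^{2+\sigma}\le8$, the sequence $k^{2+\sigma}W_k$ is bounded along the powers of $2$, and then for all $k$. Finally, $\|\nabla\Phi(x_{k+1})\|\le2\|g_k\|$.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{T:alglow}
Let $\dim\Hb=\infty$ and $2\le p\le\infty$. There exist $\Phi\in\Fc^p$ with $s\|\nabla^2\Phi\|\le1$, and $x_0\in\Hb$, such that $\|\nabla\Phi(x_k)\|\ge k^{-\gamma_p-o(1)}$ along a subsequence.
\end{theorem}

\begin{proof}
Use the functions $\Phi_J$ of Theorem \ref{T:low} for $\beta=1$, with $T$ rounded up to an integer. On $L\Gamma$, the step lengths satisfy $p_1=\tilde f$ and $p_{k+1}=a_kp_k+\tilde f$, where $\tilde f=Vf/\tau$. By induction, $\tilde fk/(\alpha+1)\le p_k\le\tilde fk$. So we can again reach the end of $L\Gamma$ at $k=T$, with $p_T=V$ and $f=\Oc(\tau/T)$, after travelling a distance $\Oc(\mu)$.

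Set $X^k=x_k/L$, $\hat X^k=y_k/L=(\hat u^k,\hat\eta^k)$ and $w^k=(x_k-x_{k-1})/V$. With $\tilde\beta=1/\tau$, the algorithm reads
$$\hat X^k=X^k+\tilde\beta a_kw^k,\quad w^{k+1}=a_kw^k-\tilde\beta\nabla\Psi(\hat X^k),\quad X^{k+1}=X^k+\tilde\beta w^{k+1},$$
where $0\le1-a_k\le\mu\tilde\beta$ for $k\ge T$. Interpolate $X^k$ and $w^k$ linearly at the times $r=(k-T)\tilde\beta$. The mesh $\tilde\beta$ is much smaller than $\mu^9$, $1/N$ and $\ell_J$. The estimates at time $r_*$ and for $u'$ rest only on the size of the forces, and are unchanged. Apart from these, the proof of Proposition \ref{P:main} used the equation only through \eqref{en} and \eqref{approx}. We check their counterparts.

Suppose $\|w_\eta^k\|^2+\sum_jn_j^2\|\eta_j^k\|^2=\Oc(A^2)$. Since $\tilde\beta N=o(1)$, the same bound holds at $\hat\eta^k$ and at step $k+1$. In this region, $\|\nabla_\eta^2U\|=\Oc(N^2)\le\tilde\beta^{-2}$. Freeze $u=\hat u^k$ and $\Pi=\Pi(\hat u^k)$, and evaluate $D$ at $\hat X^k$. Convexity and the descent lemma at $\Pi\hat\eta^k$ give
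\begin{multline*}
U(u,\Pi\eta^{k+1})-U(u,\Pi\eta^k)\le\ip{\Pi(a_kw_\eta^k-w_\eta^{k+1})+\tilde\beta D}{\Pi w_\eta^{k+1}}\\
+\tfrac12\|\Pi(w_\eta^{k+1}-a_kw_\eta^k)\|^2.
\end{multline*}
Thus $E_\Pi$ increases by at most $\tilde\beta\|w_\eta^{k+1}\|\|D\|$, which replaces \eqref{en}. Moving from $\hat u^k$ to $\hat u^{k+1}$ adds $\Oc(\tilde\beta\mu A^2)$, and a further $\Oc(\tilde\beta A^2\ell_j/R_j^2)$ in Step 4. Summation gives \eqref{apr}, by induction on $k$, and the energy bound of Step 4.

Within one step, $u$ and $\eta_j$ change by $\Oc(\tilde\beta)$ and $\Oc(\tilde\beta A)$. Hence $w_j$ and $\nabla_jU$ change by $\Oc(\tilde\beta n_jA)$ and $\Oc(\tilde\beta n_j^2A)$. This is \eqref{approx}.

The conclusion of Proposition \ref{P:main} therefore holds for the interpolant. It holds at a neighbouring iterate with $NA/5$ in place of $NA/4$. We sum the $\Phi_J$ as before. By \eqref{small}, $\|\nabla^2\Phi\|\le1$ if only large values of $J$ are used.
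\end{proof}

\section{Conclusions}

The pointwise rate of the gradient separates the cases $\beta>0$ and $\beta=0$. Hessian damping converts smoothness of $\Phi$ into faster decay, without any growth condition and without tuning the parameters to that smoothness. The gain ends with the fourth derivative. We leave two questions open:
\begin{itemize}
\item A burst at time $T$ uses $\Oc(\ln T)$ dimensions. This shows that our exponents are the best dimension-free ones. What are they in a fixed finite dimension?
\item Is the exponent $3/2$ optimal under $({\rm H}_1)$?
\end{itemize}

\appendix
\section{Two auxiliary convex functions}

Let $b=1+\mu b_0$, where $b_0=0$ on $]-\infty,1]$ and $b_0''(u)=h'(u-1)$.

\begin{lemma}\label{L:F}
For small $\mu$, there is a smooth function $F$ on $\R\times\R^d$, equal to $\frac12b(u)\|Y\|^2$ for $u\le5$ and $\|Y\|\le1$, whose second derivative in any direction $(\hat u,\hat Y)$ is at least
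$$\tfrac12\|\hat Y\|^2+\tfrac\mu4\mathbf 1_{[2,5]}(u)\min\{1,\|Y\|^2\}\hat u^2.$$
Its derivatives of each order $q\ge2$ are bounded independently of $\mu$ and $d$.
\end{lemma}

\begin{proof}
The function $\varrho=\sqrt{1+\|Y\|^2}+\ln(1+e^u)$ is convex, and its derivatives are bounded independently of $d$. It is less than $7$ for $u\le5$ and $\|Y\|\le1$. Set
$$F=\tfrac12\|Y\|^2+\tfrac\mu2b_0(u)\|Y\|^2\zeta(\varrho-8)+h(\varrho-7).$$
Where $\varrho\le8$, the first two terms add up to $\frac12b\|Y\|^2$. The second derivative of this function is at least
$$\tfrac12\|\hat Y\|^2+\big(\tfrac12b''-2b'^2\big)\|Y\|^2\hat u^2.$$
There $u\le7$, so $0\le b_0'\le6b_0''\le6$ and $2b'^2\le b''/4$. Moreover, $b''=\mu$ for $u\ge2$.

Where $\varrho\ge8$, the last term contributes at least $e^u(1+e^u)^{-2}\hat u^2$. This absorbs the middle term, which is supported in $\{1\le u\le8,\ \|Y\|\le9\}$ and has Hessian $\Oc(\mu)$.
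\end{proof}

\begin{lemma}\label{L:P}
For $\Lambda\ge1$, there is a smooth function $P_\Lambda$ on $\R^2$, equal to $P(z)=z_1^2z_2+8|z|^4$ on the unit disc, such that $\nabla^2P_\Lambda\ge-\frac18I$ and $\|D^qP_\Lambda\|\le C_q\Lambda^{4-q}$ for $q\ge2$.
\end{lemma}

\begin{proof}
We have $\nabla^2P\ge(32|z|^2-4|z|)I\ge-\frac18I$. Set
$$P_\Lambda(z)=P(z)\,\zeta(|z|^2/\Lambda^2-2)+C\Lambda^4h(|z|^2/\Lambda^2-1).$$
For $|z|^2\le2\Lambda^2$, this is $P$ plus a convex function. Elsewhere, the second term has Hessian $2C\Lambda^2I$, which dominates that of the first if $C$ is large. The bounds on the derivatives follow by scaling.
\end{proof}

\end{document}
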